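# Stochastic Online Forecasting with Stable Recursive Models: Logarithmic Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms with fast stochastic regret usually need a risk that is convex in the parameter. This excludes time series models with feedback, which are commonly replaced by long autoregressions at the price of a $\log^2T$ regret. We show that this price can be avoided. We consider recursions that are linear in a $d$-dimensional parameter and whose bounded state can be recovered from the forecast. The risk is strongly convex in the forecast and the gradients are sub-exponential. The data may be non-stationary and the model misspecified.

We obtain a stochastic regret $O(d\log T+\log\delta^{-1})$ with probability $1-\delta$, in polynomial time, for two families. The first is ARMA and ARMA–GARCH models of any orders, with clipped regressors, $\ell^1$-bounded coefficients and impulse responses, and a known horizon. The second is smooth nonlinear recursions under a Euclidean contraction condition. The constants depend on the bounds defining the family, as does the exponent of the running time for ARMA–GARCH. For ARMA prediction the rate is optimal at large horizons, whereas competing with the convex hull of the ARMA(1,1) predictors costs $\Omega(\log^2T)$.

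**Keywords** Stochastic regret, observation-driven models, ARMA–GARCH, improper learning.

## 1 Introduction

We study sequential forecasting under the criterion of Stochastic Online Convex Optimization (SOCO) of Wintenberger (2021). A learner issues a forecast $a_t$ and is charged the conditional risk $L_t(a_t)=\mathbb E[\ell_t(a_t)\mid\mathcal F_{t-1}]$, which it does not observe. Its competitors are the forecasts $\varphi(v_t(x))$ of a recursive model

$$v_t(x)=Z_t\big(v_1(x),\dots,v_{t-1}(x)\big)\,x,\qquad x\in\mathcal K\subset\mathbb R^d,\tag{1}$$

where the matrix $Z_t$ also depends on past observations. ARMA, GARCH and score-driven models have this form. The stochastic regret is

$$\mathrm{Regret}_T=\sup_{x\in\mathcal K}\sum_{t=1}^T\big\{L_t(a_t)-L_t(\varphi(v_t(x)))\big\}.$$

Because the model feeds on its own past values, the risk is generally not convex in $x$, even for the squared loss. Aggregating a grid of parameters ignores this difficulty but uses $T^{\Theta(d)}$ experts. We ask whether the parametric rate $d\log T$ can be reached in time polynomial in both $d$ and $T$, without assuming that the model is correct.

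**Related works.** Anava et al. (2013) approximate an ARMA predictor by an autoregression of order proportional to $\log T$ and obtain $O(\log^2T)$ regret. Wintenberger (2021) proves $O(p\log T)$ stochastic regret bounds against AR($p$) and ARCH($p$) forecasters with clipped regressors. He reaches ARMA and GARCH by letting $p$ grow like $\log T$. To keep the risk convex, he confines the variances to an interval whose endpoints have ratio below 2.

Long autoregressions are also used to learn the Kalman filter (Tsiamis and Pappas, 2020), for which Qian and Zheng (2025) obtain $O(\log^3T)$. Pai and Zheng (2026) prove polylogarithmic bounds under non-stochastic disturbances. These three works allow marginally stable systems, which we do not. Lillo et al. (2026) learn the gain of a score-driven filter under a convexity assumption.

Recursive identification treats feedback directly, but for well-specified models. The analysis of pseudo-linear regression requires a positive real condition (Ljung, 1977), and the logarithmic regret results of Lai and Ying (1991) are asymptotic. We know of no polynomial-time $O(d\log T)$ bound against ARMA or GARCH forecasters under misspecification.

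**Our contributions.** Our algorithm, Anchor and Correct (AC), first fits the model to the learner's own past forecasts. This produces an *anchor* sequence that is close to every competitive trajectory. Each such trajectory differs from the anchor by a term that is affine in $x$, multiplied by nonlinear functions of $x$. The curvature of the risk pays for learning these multipliers, so only the $d$ affine directions cost a factor $\log T$ (Theorem 4). Under the assumptions of Section 2 we obtain the following.

- For clipped ARMA($p,q$) predictors with $\ell^1$-bounded coefficients and impulse responses, the regret is $O((p+q)\log T)$ at a known horizon (Theorem 7). This order is optimal for large $T$, and no guarantee against a convex class containing these predictors can match it (Proposition 8).
- For Gaussian ARMA–GARCH forecasters under the analogous bounds and conditionally sub-Gaussian data, the regret is $O(d\log T)$. The variances may range over any fixed compact subinterval of $(0,\infty)$ (Theorem 9).
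- For smooth nonlinear recursions satisfying a Euclidean contraction condition, the regret is $O(d\log T)$ at all times simultaneously, and the running time has absolute exponents (Theorem 6). This covers a Student score-driven model with no clipping and no moment assumption (Corollary 10).

Several tools are borrowed. The log-determinant argument is that of Vovk (2001), Azoury and Warmuth (2001) and Hazan et al. (2007), with a one-sided preconditioner in the spirit of Gupta et al. (2018). We handle constraints as in Cutkosky and Orabona (2018) and clip gradients as in Cutkosky (2019). The quadratic correction of the weights is inspired by Wintenberger (2017). We derive a uniform martingale bound from a regret bound following Rakhlin and Sridharan (2017). Improper learning by polynomial approximation appears in Shalev-Shwartz et al. (2010), and recursively computed tensor kernels in Király and Oberhauser (2019).

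## 2 Preliminaries and assumptions

Let $(\mathcal F_t)$ be a filtration and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The symbol $|\cdot|$ denotes the Euclidean norm of vectors and the Frobenius norm of matrices. For a sequence $w$ we set $\|w\|_T^2=\sum_{t\le T}|w_t|^2$ and $\|w\|_{1,T}=\sum_{t\le T}|w_t|$. The state space $V$ and the forecast space $\mathcal A$ are compact convex subsets of $\mathbb R^m$, with $m$ fixed.

**Definition 1.** A *recursive model* is a set $\mathcal K\subset\mathbb R^d$ together with $\mathcal F_{t-1}$-measurable maps $Z_t:V^{t-1}\to\mathbb R^{m\times d}$ such that the solution of (1) stays in $V$ for every $x\in\mathcal K$. At step $t$ the learner receives $Z_t$, predicts $a_t\in\mathcal A$ and observes the $\mathcal F_t$-measurable gradient $g_t=\nabla\ell_t(a_t)$.

We abbreviate $Z_t(w)=Z_t(w_1,\dots,w_{t-1})$ and $\bar g_t=\mathbb E_{t-1}[g_t]$. The following conditions are assumed to hold almost surely.

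**(H1)** There are $\alpha,G>0$ such that $\mathbb E_{t-1}[e^{|g_t|/G}]\le2$ and
$$L_t(a_t)-L_t(a)\le\bar g_t^\top(a_t-a)-\alpha|a_t-a|^2,\qquad a\in\mathcal A.$$

**(H2)** The link $\varphi:\mathbb R^m\to\mathbb R^m$ is $C^3$ and $\varphi(V)\subset\mathcal A$. There is a Lipschitz map $\psi:\mathcal A\to V$ with $\psi(\varphi(v))=v$ on $V$.

**(H3)** There is $R\ge1$ such that, for all $x\in\mathcal K$ and all $V$-valued sequences $w,w'$, the quantities $|x|$, $|w_t|$, $|Z_t(w)x|$ and the entries of $Z_t(w)$ are bounded by $R$, and
$$\|Z(w)x-Z(w')x\|_T\le R\|w-w'\|_T,\qquad T\ge1.$$

Condition (H1) concerns the $m$-dimensional forecast only, and it implies $|\bar g_t|\le G$. Neither $\mathcal K$ nor $x\mapsto L_t(\varphi(v_t(x)))$ has to be convex.

The letter $C$ denotes constants depending only on $m,\alpha,G,R,V,\mathcal A,\varphi,\psi$ and on the further bounds named in each statement, all of which the learner knows. They never depend on $d$, the horizon or $\delta$. Running times count operations on real numbers. A projection in $\mathbb R^m$ has unit cost, as does an evaluation of $\varphi$, $\psi$, a scalar feature or one of the required derivatives.

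We use two elementary facts. The first is Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$.

For the second, let $b$ be the projection of $\tilde b$ on a closed convex set $\mathcal C$. Define the *normal* $\mathbf n=(\tilde b-b)/|\tilde b-b|$, with $\mathbf n=0$ if $\tilde b=b$. Then

$$\gamma^\top(b-f)\le(\gamma+\kappa\mathbf n)^\top(\tilde b-f),\qquad f\in\mathcal C,\ \kappa\ge|\gamma|.\tag{2}$$

Indeed, the difference between the two sides is $(\gamma+\kappa\mathbf n)^\top(\tilde b-b)+\kappa\mathbf n^\top(b-f)$, and both terms are nonnegative.

## 3 Anchor and Correct achieves a logarithmic stochastic regret

### 3.1 An anchor from a regression on the past forecasts

For a $V$-valued sequence $w$, the *equation error* $Z_t(w)x-w_t$ is affine in $x$. It vanishes at $w=v(x)$, so (H3) gives

$$\|Z(w)x-w\|_T\le(1+R)\|w-v(x)\|_T.\tag{3}$$

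We take $w_t=\psi(a_t)$ and define the anchor by

$$\hat x_t=\arg\min_{x\in\mathbb R^d}\Big\{|x|^2+\sum_{s<t}|Z_s(w)x-w_s|^2\Big\},\qquad u_t=\Pi_V\big(Z_t(w)\hat x_t\big),\tag{4}$$

where $\Pi_V$ is the projection on $V$. The anchor $u_t$ is available before $a_t$ is chosen. Set
$$\Delta_t(x)=v_t(x)-u_t,\qquad E_T(x)=\sum_{t\le T}|a_t-\varphi(v_t(x))|^2 .$$

**Lemma 1.** Under (H2) and (H3) there is a constant $C_0$ such that, whatever the forecasts $a_t\in\mathcal A$,
$$\|\Delta(x)\|_T^2\le C_0\big(E_T(x)+d\log(eT)\big),\qquad x\in\mathcal K,\ T\ge1.$$

**Proof.** Write $Z_t=Z_t(w)$, $B_t=I+\sum_{s\le t}Z_s^\top Z_s$, $\Gamma_t=I+Z_tB_{t-1}^{-1}Z_t^\top$ and $e_t=w_t-Z_t\hat x_t$. Adding the $t$-th term to the objective in (4) increases its minimum by
$$\min_z\{z^\top B_{t-1}z+|Z_tz-e_t|^2\}=e_t^\top\Gamma_t^{-1}e_t.$$
Hence $\sum_{t\le T}e_t^\top\Gamma_t^{-1}e_t\le R^2+\|Z(w)x-w\|_T^2$.

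If $\Gamma_t\preceq2I$, then $|u_t-w_t|^2\le|e_t|^2\le2e_t^\top\Gamma_t^{-1}e_t$. Otherwise $\det B_t/\det B_{t-1}=\det\Gamma_t>2$. The second case occurs at most $\log_2\det B_T\le d\log_2(1+mR^2T)$ times, and $|u_t-w_t|\le2R$ always. By (3),
$$\|u-w\|_T^2\le C\big(\|w-v(x)\|_T^2+d\log(eT)\big).$$
Since $\|w-v(x)\|_T^2\le CE_T(x)$ by (H2), the triangle inequality concludes. ∎

### 3.2 Learning the correction

The equation error of the anchor is $r_t(x)=W_t\bar x$, where $\bar x=(x,1)$ and $W_t=[Z_t(u),-u_t]$. We put $W_t=0$ for $t\le0$ and $A_t=I+\sum_{s\le t}W_s^\top W_s$. These matrices are predictable. By (3) and (H3),

$$\bar x^\top A_T\bar x\le1+R^2+(1+R)^2\|\Delta(x)\|_T^2,\qquad\log\det A_T\le Cd\log(eT).\tag{5}$$

**Definition 2.** A sequence of functions $F_t:\mathcal K\to\mathbb R^{m'}$, $m'\le m$, is *$M$-controlled* if there are

- a Hilbert space $\mathbb H$ and a map $\theta$ from $\mathcal K$ to its unit ball,
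- linear maps $\Phi_t=(\Phi_t^c)_{c\le m'}:\mathbb R^{d+1}\to\mathbb H^{m'}$, determined by the model data and anchors up to step $t$,
- deterministic weights $\varpi_j\ge0$ with $\sum_{j\ge0}\varpi_j\le M$,

such that, for all $x\in\mathcal K$ and $z\in\mathbb R^{d+1}$,
$$F_t(x)_c=\langle\Phi_t^c\bar x,\theta(x)\rangle,\qquad\|\Phi_tz\|\le\sum_{j\ge0}\varpi_j|W_{t-j}z|.$$

The multiplier $\theta(x)$ is arbitrary, and the learner never computes it. For linear maps $S,S':\mathbb R^{d+1}\to\mathbb H$, let $\langle S,S'\rangle_{(t)}=\mathrm{tr}(A_t^{-1}S^*S')$. The associated norms $\|\cdot\|_{(t)}$ are non-increasing in $t$. Put $\tau_t^2=\sum_c\|\Phi_t^c\|_{(t)}^2$ and $B=2RM$.

By Cauchy–Schwarz, $\|\Phi_tz\|^2\le M\sum_j\varpi_j|W_{t-j}z|^2$. Therefore

$$|F_t(x)|\le B,\qquad\|F(x)\|_T^2\le M^2\bar x^\top A_T\bar x,\qquad\sum_{t\le T}\tau_t^2\le M^2\log\det A_T.\tag{6}$$

The last bound uses $A_t^{-1}\preceq A_s^{-1}$ for $s\le t$ and $\mathrm{tr}(A_s^{-1}W_s^\top W_s)\le\log\det A_s-\log\det A_{s-1}$.

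> **Algorithm 1: Corrector for an $M$-controlled sequence**
>
> **Parameter:** $\lambda>0$. **Initialization:** $S_0=0$.
>
> **Predict:** the projection $f_t$ of $\tilde f_t=-\lambda^{-1}(\langle S_{t-1},\Phi_t^c\rangle_{(t)})_c$ on the ball of radius $B$. Let $\mathbf n'_t$ be the normal.
>
> **Observe:** a vector $\zeta_t$.
>
> **Recursion:**
> $$\gamma_t=\zeta_t+2\lambda f_t,\qquad\hat\gamma_t=\frac{\gamma_t}{1\vee\tau_t|\gamma_t|},\qquad\tilde\gamma_t=\hat\gamma_t+|\hat\gamma_t|\mathbf n'_t,\qquad S_t=S_{t-1}+\sum_c\tilde\gamma_{t,c}\Phi_t^c.$$

The algorithm only needs the Gram matrices $(\Phi_s^c)^*\Phi_t^{c'}$, which have size $d+1$. We call $(\zeta_t)$ *admissible* if it is adapted and $\mathbb E_{t-1}[e^{|\zeta_t|/G}]\le6$. In that case $\bar\zeta_t=\mathbb E_{t-1}[\zeta_t]$ satisfies $|\bar\zeta_t|\le2G$.

**Lemma 2.** For admissible $(\zeta_t)$, with probability $1-\delta$, for all $T\ge1$ and $x\in\mathcal K$,
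$$\sum_{t\le T}\big(\zeta_t^\top f_t+\lambda|f_t|^2\big)\le\sum_{t\le T}\zeta_t^\top F_t(x)+\lambda(M^2+1)\bar x^\top A_T\bar x+C\big(d\log(eT)+\log\delta^{-1}\big).$$
The constant $C$ depends on $\lambda$ and $M$, but not on $\mathbb H$.

**Proof.** Expanding the square gives
$$\|S_t\|_{(t)}^2\le\|S_{t-1}\|_{(t-1)}^2-2\lambda\tilde\gamma_t^\top\tilde f_t+\tau_t^2|\tilde\gamma_t|^2.$$
Moreover $\|S_T\bar x\|^2\le\|S_T\|_{(T)}^2\,\bar x^\top A_T\bar x$, so
$$-\sum_{t\le T}\tilde\gamma_t^\top F_t(x)=-\langle S_T\bar x,\theta(x)\rangle\le\frac{\|S_T\|_{(T)}^2}{2\lambda}+\frac\lambda2\bar x^\top A_T\bar x.$$
We sum the first inequality, combine it with the second and use $|\tilde\gamma_t|\le2|\hat\gamma_t|$:
$$\sum_{t\le T}\tilde\gamma_t^\top(\tilde f_t-F_t(x))\le\frac\lambda2\bar x^\top A_T\bar x+\frac2\lambda\sum_{t\le T}(1\wedge\tau_t^2|\gamma_t|^2).$$
By convexity and (2),
$$\zeta_t^\top(f_t-F_t)+\lambda(|f_t|^2-|F_t|^2)\le\gamma_t^\top(f_t-F_t)\le\tilde\gamma_t^\top(\tilde f_t-F_t)+2B|\gamma_t|\mathbf 1\{\tau_t|\gamma_t|>1\}.$$
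In view of (6), the stated inequality holds surely with its last term replaced by $\sum_{t\le T}X_t$, where
$$X_t=(2/\lambda+2B|\gamma_t|)(1\wedge\tau_t^2|\gamma_t|^2).$$

This quantity does not depend on $x$. For $\kappa=1/(4BG)$ we have $\kappa X_t\le C+|\zeta_t|/(2G)$ and $X_t\le C(1+|\zeta_t|)^3\tau_t^2$. Since $\tau_t$ is predictable,
$$\mathbb E_{t-1}[e^{\kappa X_t}]\le1+\kappa\mathbb E_{t-1}[X_te^{\kappa X_t}]\le e^{C\tau_t^2}.$$
Ville's inequality, (6) and (5) give the result. ∎

To combine $N$ predictable sequences $(f_{t,i})$ bounded by $B$, we use

$$b_t=\sum_{i\le N}\pi_{t,i}f_{t,i},\qquad\pi_{t,i}\propto\exp\Big(-\eta\sum_{s<t}\big(\zeta_s^\top f_{s,i}+\lambda|f_{s,i}|^2\big)\Big).\tag{7}$$

**Lemma 3.** There is $\eta=\eta(\lambda,B,G)>0$ such that, for admissible $(\zeta_t)$, with probability $1-\delta$, for all $T$ and $i$,
$$\sum_{t\le T}\bar\zeta_t^\top b_t\le\sum_{t\le T}\big(\zeta_t^\top f_{t,i}+\lambda|f_{t,i}|^2\big)+\eta^{-1}\log(N/\delta).$$

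The proof is in Appendix A.

### 3.3 The stochastic regret bound

Let $\varepsilon_0=\alpha/(4GC_0)$ and fix a horizon $n\le\infty$. The following expansion property is verified in Sections 4 and 5.

**(E)** There are $M$-controlled sequences $F_{\cdot,1},\dots,F_{\cdot,N}$ and, for each $x\in\mathcal K$, a probability vector $\nu(x)$ such that for all finite $T\le n$,
$$\Big\|\varphi(v(x))-\varphi(u)-\sum_{i\le N}\nu_i(x)F_{\cdot,i}(x)\Big\|_{1,T}\le\varepsilon_0\|\Delta(x)\|_T^2+M.$$

The accuracy $\varepsilon_0$ does not shrink with $T$. This is why polynomials of constant degree will suffice.

> **Algorithm 2: Anchor and Correct (AC)**
>
> **Parameters:** $\lambda=\alpha/\big(4C_0(M^2+1)(1+R)^2\big)$, and $\eta$ from Lemma 3.
>
> **Anchor:** compute $u_t$ by (4).
>
> **Correct:** obtain $f_{t,i}$ from one copy of Algorithm 1 for each $F_{\cdot,i}$, and form $b_t$ by (7).
>
> **Predict:** the projection $a_t$ of $\varphi(u_t)+b_t$ on $\mathcal A$. Let $\mathbf n_t$ be the normal.
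>
> **Recursion:** update the correctors and the weights with $\zeta_t=g_t+G\mathbf n_t$.

**Theorem 4.** Under (H1)–(H3) and (E), AC satisfies with probability $1-\delta$, for all finite $T\le n$,
$$\mathrm{Regret}_T\le C\big(d\log(eT)+\log N+\log\delta^{-1}\big),$$
where $C$ depends on $M$ but not on $N$.

**Proof.** Let $\Lambda_T=d\log(eT)+\log(N/\delta)$. Both $\zeta_t$ and $\xi_t=\bar\zeta_t-\zeta_t=\bar g_t-g_t$ are admissible. Lemmas 2 and 3 and a union bound give, with probability $1-\delta/2$, for all $T,i,x$,
$$\sum_{t\le T}\bar\zeta_t^\top b_t\le\sum_{t\le T}\zeta_t^\top F_{t,i}(x)+\lambda(M^2+1)\bar x^\top A_T\bar x+C\Lambda_T.$$

For the analysis only, run a second copy of each corrector on the inputs $\xi_t$, with the same maps $\Phi_t$ and matrices $A_t$. Its outputs $f'_{t,i}$ are predictable. Since $\xi_t$ is centered, Lemma 3 with $N=1$ bounds $\sum_t(\xi_t^\top f'_{t,i}+\lambda|f'_{t,i}|^2)$ from below. Lemma 2 bounds the same sum from above. Thus, with probability $1-\delta/2$, for all $T,i,x$,
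$$0\le\sum_{t\le T}\xi_t^\top F_{t,i}(x)+\lambda(M^2+1)\bar x^\top A_T\bar x+C\Lambda_T.$$
We add the two displays, average over $i$ with weights $\nu_i(x)$ and use (5):

$$\sum_{t\le T}\bar\zeta_t^\top\Big(b_t-\sum_i\nu_i(x)F_{t,i}(x)\Big)\le\frac{\alpha}{2C_0}\|\Delta(x)\|_T^2+C\Lambda_T.\tag{8}$$

By (H1) and (2), the regret against $x$ is at most
$$\sum_{t\le T}\bar\zeta_t^\top\big(\varphi(u_t)+b_t-\varphi(v_t(x))\big)-\alpha E_T(x).$$
By (8), (E) and $|\bar\zeta_t|\le2G$, this is at most
$$\frac\alpha{C_0}\|\Delta(x)\|_T^2-\alpha E_T(x)+C\Lambda_T.$$
Lemma 1 bounds the first two terms together by $\alpha d\log(eT)$. ∎

## 4 AC runs in polynomial time for contracting nonlinear recursions

### 4.1 Polynomial approximation of the Taylor remainder

For a smooth map $f$, write $\mathcal R_uf(\Delta)=f(u+\Delta)-f(u)-\mathrm Df(u)\Delta$.

**Lemma 5.** Let $Q\subset\mathbb R^m$ be a cube and $\varepsilon>0$. There are $k$ and $C$, depending only on $Q$ and $\varepsilon$, with the following property. Let $f$ be a $C^3$ map from $Q$ to any Euclidean space, with second and third derivatives bounded by $L$ in operator norm. For each $u\in Q$ there is a polynomial $P_u$, with monomials of degrees between 2 and $k$ and coefficients of norm at most $CL$, such that
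$$|\mathcal R_uf(\Delta)-P_u(\Delta)|\le\varepsilon L|\Delta|^2\qquad\text{whenever }u+\Delta\in Q.$$
It is computed from at most $C$ evaluations of $\mathrm D^2f$.

The proof is in Appendix B. For $u+\Delta$ and $u+\Delta'$ in $Q$, the mean value theorem also gives

$$|\mathcal R_uf(\Delta)-\mathcal R_uf(\Delta')|\le L(|\Delta|+|\Delta'|)\,|\Delta-\Delta'|.\tag{9}$$

### 4.2 AC under a contraction condition

**(H4)** The set $\mathcal K$ lies in the Euclidean unit ball and
$$Z_t(w)=Z_{t,0}+\sum_{j=1}^{t-1}Z_{t,j}(w_{t-j}),$$
where the maps $Z_{t,j}:\mathbb R^m\to\mathbb R^{m\times d}$ are $C^3$, predictable and known at step $t$. There are deterministic $L\ge1$ and $\rho_j\ge0$, with $\sum_j\rho_j\le\rho$ for some $\rho\in(0,1)$, such that $|Z_t(w)|\le L$ for $V$-valued $w$ and
$$\|\mathrm DZ_{t,j}\|\le\rho_j,\qquad\|\mathrm D^2Z_{t,j}\|\vee\|\mathrm D^3Z_{t,j}\|\le L\rho_j\qquad\text{on }\mathbb R^m.$$

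The operator norms refer to the Frobenius norm on $\mathbb R^{m\times d}$. For a scalar state and one lag, the first-derivative bound says exactly that the recursion contracts uniformly over the unit ball. Condition (H4) implies (H3), by Young's convolution inequality.

**Theorem 6.** Under (H1), (H2) and (H4), AC satisfies with probability $1-\delta$
$$\mathrm{Regret}_T\le C\big(d\log(eT)+\log\delta^{-1}\big)\qquad\text{for all }T\ge1.$$
Its first $T$ steps take at most $Cd^2T^5$ operations. The constants depend on $L$ and $\rho$.

**Proof.** We verify (E) with $N=1$ and $n=\infty$.

*Step 1: the approximation.* Fix $x$. Let $R_0=(2R+1)/(1-\rho)$ and let $Q$ be a cube containing the $R_0$-neighborhood of $V$. Apply Lemma 5, with an accuracy $\varepsilon$ to be chosen, to $Z_{t,j}$ at $u_{t-j}$ and to $\varphi$ at $u_t$. Call the resulting polynomials $P_{t,j}$ and $P_t^\varphi$. For an $\mathbb R^m$-valued sequence $D$, define
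$$(\mathcal JD)_t=\sum_j[\mathrm DZ_{t,j}(u_{t-j})D_{t-j}]x,$$
$$\mathcal N(D)_t=\sum_j[\mathcal R_{u_{t-j}}Z_{t,j}(D_{t-j})]x,\qquad\mathcal P(D)_t=\sum_jP_{t,j}(D_{t-j})x,$$
where the sums run over $1\le j<t$. Subtracting $u_t$ from (1) gives
$$\Delta=r+\mathcal J\Delta+\mathcal N(\Delta).$$
The maps $\mathcal J$ and $\mathcal J+\mathcal N$ vanish at 0. They are $\rho$-Lipschitz for every $\ell^p$ norm on $\{1,\dots,T\}$.

Set $D^0=0$ and $D^{k+1}=r+\mathcal JD^k+\mathcal P(D^k)$. If $D$ is bounded by $R_0$, then

$$|\mathcal P(D)_t-\mathcal N(D)_t|\le\varepsilon L\sum_j\rho_j|D_{t-j}|^2.\tag{10}$$

Assume $\varepsilon LR_0^2\le1$. By induction, every $D^k$ is then bounded by $2R+\rho R_0+1=R_0$. Using (10) again,
$$\|D^{k+1}-\Delta\|_T\le(\rho+\varepsilon LR_0)\|D^k-\Delta\|_T+\varepsilon LR_0\|\Delta\|_T.$$
Given $\varepsilon'\in(0,1)$, we can thus choose constants $\varepsilon\le\varepsilon'$ and $k$ such that $D=D^k$ satisfies $\|D-\Delta\|_T\le\varepsilon'\|\Delta\|_T$ for all $T$.

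This error is linear in $\Delta$, while (E) requires a quadratic one. We therefore solve the linear part exactly and put
$$\hat\Delta=(I-\mathcal J)^{-1}(r+\mathcal P(D)),\qquad F_t=\mathrm D\varphi(u_t)\hat\Delta_t+P_t^\varphi(D_t).$$
By (9), (10), Cauchy–Schwarz and $\|D\|_T\le2\|\Delta\|_T$,
$$\|\Delta-\hat\Delta\|_{1,T}\le\frac{\|\mathcal N(\Delta)-\mathcal N(D)\|_{1,T}+\|\mathcal N(D)-\mathcal P(D)\|_{1,T}}{1-\rho}\le\frac{7L\varepsilon'}{1-\rho}\|\Delta\|_T^2.$$
The same argument bounds $\sum_{t\le T}|\mathcal R_{u_t}\varphi(\Delta_t)-P_t^\varphi(D_t)|$. Hence
$$\|\varphi(v)-\varphi(u)-F\|_{1,T}\le C\varepsilon'\|\Delta\|_T^2$$
with $C$ independent of $\varepsilon'$. We fix $\varepsilon'$ so that $C\varepsilon'\le\varepsilon_0$.

*Step 2: $F$ is controlled.* The sequence $r$ is 1-controlled, with $\mathbb H=\mathbb R$ and $\Phi_t=W_t$. Each of the following operations turns $C$-controlled sequences into a $C$-controlled sequence, with a new constant.

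(a) *Linear operations.* A bounded predictable matrix, known to the learner, acts directly on $\Phi_t$. For a sum, use $\mathbb H\oplus\mathbb H'$, the multiplier $(\theta,\theta')/\sqrt2$ and the maps $\sqrt2(\Phi_t,\Phi'_t)$.

(b) *Products of scalar sequences.* Let $\Psi_t=\sum_l\Phi'_t\mathbf e_l\otimes\mathbf e_l$, where $(\mathbf e_l)$ is the canonical basis of $\mathbb R^{d+1}$. Then $\|\Psi_t\|\le C\sup_s|W_s|\le C$ by (H4), and
$$F_t(x)F'_t(x)=\big\langle\sqrt2\,\Phi_t\bar x\otimes\Psi_t,\ \theta(x)\otimes\theta'(x)\otimes\bar x/\sqrt2\big\rangle.$$

(c) *The map $F\mapsto\sum_jF_{t-j}(x)K_{t,j}x$, for scalar $F$ and known predictable matrices with $|K_{t,j}|\le C\rho_j$.* Use the multiplier $\theta\otimes x$ and the maps $z\mapsto\sum_j\Phi_{t-j}z\otimes K_{t,j}$. The weights $\varpi$ are convolved with $(C\rho_j)$.

(d) *The map $\mathcal J$.* View $\Phi_tz$ as an element of $\mathbb H\otimes\mathbb R^m$. Use the multiplier $\theta\otimes x$ and the maps
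$$z\mapsto\sum_j\big(I\otimes\mathrm DZ_{t,j}(u_{t-j})\big)\Phi_{t-j}z.$$
The $j$-th operator has norm at most $\rho_j$, so the constant $M$ becomes $\rho M$.

(e) *The map $(I-\mathcal J)^{-1}=\sum_{k\ge0}\mathcal J^k$.* Take the direct sum of the representations of $\mathcal J^kF$ given by (d). Multiply the $k$-th multiplier by $c_k=\sqrt{(1-\rho)\rho^k}$ and divide the $k$-th map by $c_k$. We have $\sum_kc_k^2=1$, and the new constant is at most $M\sum_k\rho^k/c_k<\infty$.

The sequence $F$ is obtained from $r$ by a constant number of these operations. So (E) holds, and Theorem 4 gives the regret bound.

*Step 3: the cost.* Inner products add over direct sums and multiply over tensor products. Each operation therefore expresses the new Gram matrix at times $(s,t)$ as an explicit combination of earlier Gram matrices. There are $O(1)$ terms in (a) and (b), and $O(T^2)$ terms in (c) and (d). Operation (e) uses (d) at most $T$ times, because $(\mathcal J^kF)_t=0$ for $k\ge t$. With $T^2$ pairs $(s,t)$ and matrices of size $d+1$, the total is $O(d^2T^5)$. The rest of AC takes $O(d^2T^2)$ operations, using rank-$m$ updates of the inverses. ∎

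## 5 Examples

### 5.1 Online ARMA prediction

As in Wintenberger (2021), the competitors use clipped regressors $\bar y_t=(y_t\wedge Y)\vee(-Y)$, with $Y\ge1$. The loss is evaluated on $y_t$ itself. All sequences are zero for $t\le0$. The ARMA($p,q$) predictor is

$$\mu_t(x)=x^0+\sum_{i\le p}x_i^{\rm ar}\bar y_{t-i}+\sum_{j\le q}x_j^{\rm ma}\big(\bar y_{t-j}-\mu_{t-j}(x)\big).\tag{11}$$

Its impulse response $h(x)$ is the coefficient sequence of the power series $(1+\sum_jx_j^{\rm ma}z^j)^{-1}$. For $H\ge2$ we take $d=1+p+q$ and
$$\mathcal K=\{x:\|x\|_1\le H,\ \|h(x)\|_1\le H\}.$$
Every invertible ARMA model belongs to such a set.

Given a horizon $n$, choose $1\le J\le n$ such that $\sum_{J<j<n}|h_j(x)|\le1/n$ on $\mathcal K$. The choice $J=n$ is always valid. If $q\ge1$ and we restrict $\mathcal K$ to $\|x^{\rm ma}\|_1\le\rho<1$, as Anava et al. (2013) do, then $\sum_{j>kq}|h_j|\le\rho^{k+1}/(1-\rho)$. In that case $J=O(q\log(en))$ suffices.

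**Theorem 7.** Let $\ell_t(a)=(y_t-a)^2$ and assume $\mathbb E_{t-1}[e^{|y_t|/\sigma}]\le2$. Then AC satisfies with probability $1-\delta$
$$\max_{T\le n}\mathrm{Regret}_T\le C\big((1+p+q)\log(en)+\log\delta^{-1}\big),$$
where $C$ depends only on $H,Y,\sigma$. Each step takes $O(d^2J)$ operations.

**Proof.** Solving (11) gives $|\mu_t(x)|\le H^2Y$. Take $V=\mathcal A=[-H^2Y,H^2Y]$ and $\varphi=\psi=\mathrm{id}$. Conditions (H1) and (H2) are immediate, and (H3) follows from Young's inequality.

We have $\Delta_t=r_t-\sum_jx_j^{\rm ma}\Delta_{t-j}$, that is,
$$\Delta_t(x)=\sum_{j\ge0}h_j(x)\,r_{t-j}(x).$$
For $t\le n$, truncating the sum at $J$ changes it by at most $2R/n$. The truncated sum is a convex combination of the $2J+2$ sequences $\pm Hr_{t-j}$, each of which is $H$-controlled with $\mathbb H=\mathbb R$. So (E) holds and Theorem 4 applies. Each corrector stores a vector of $\mathbb R^{d+1}$ and takes $O(d^2)$ operations per step. ∎

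### 5.2 Optimality and the price of convex relaxation

**Proposition 8.** Consider the squared loss and observations in $\{-1,1\}$. There are absolute constants $c,T_0>0$ such that the following holds for every learner and every $T\ge T_0$.

1. If $T\ge(3(p+q))^8$, some law of the observations forces an expected regret of at least $c(p+q)\log T$ against the class of Section 5.1.
2. Some law forces an expected regret of at least $c\log^2T$ against the convex combinations of the ARMA(1,1) predictors of that class.

The proof is in Appendix C. A method that competes with a convex class containing the ARMA(1,1) predictors also competes with their convex hull. The second logarithm is therefore unavoidable in guarantees of that kind.

### 5.3 Online Gaussian ARMA–GARCH forecasting

We add to (11) the conditional variance
$$s_t(x)=\omega+\sum_{i\le p'}x_i^{\rm arch}\big(\bar y_{t-i}-\mu_{t-i}(x)\big)^2+\sum_{j\le q'}x_j^{\rm garch}s_{t-j}(x).$$
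The full parameter $x$ has dimension $d=2+p+q+p'+q'$. Let $h'(x)$ be the coefficient sequence of $(1-\sum_jx_j^{\rm garch}z^j)^{-1}$. The class $\mathcal K$ is defined by
$$\|x\|_1,\ \|h(x)\|_1,\ \|h'(x)\|_1\le H,\qquad\omega\ge\underline s>0,\qquad x^{\rm arch},x^{\rm garch}\ge0.$$
We choose $J$ as in Section 5.1, for both $h$ and $h'$.

**Theorem 9.** Use the logarithmic score and assume $\mathbb E_{t-1}[e^{y_t^2/\sigma^2}]\le2$. Then AC issues Gaussian forecasts and, against the forecasters $\mathcal N(\mu_t(x),s_t(x))$, $x\in\mathcal K$, satisfies with probability $1-\delta$
$$\max_{T\le n}\mathrm{Regret}_T\le C\big(d\log(en)+\log\delta^{-1}\big).$$
Each step takes $(d+J)^C$ operations. The constant $C$ depends only on $H,Y,\sigma,\underline s$.

Whenever the Kullback–Leibler divergences from the conditional laws of $y_t$ to the forecasts are finite, this regret is the excess cumulative divergence.

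**Proof.** The state $v_t=(\mu_t,s_t)$ stays in a rectangle $V=[-H^2Y,H^2Y]\times[\underline s,\bar s]$ with $\bar s\le C$. Condition (H3) again follows from Young's inequality.

We parametrize forecasts by the natural parameters $\varphi(\mu,s)=(\mu/s,-1/(2s))$, extended smoothly outside a neighborhood of $V$. Let $\mathcal A$ be the smallest axis-parallel rectangle containing $\varphi(V)$. Define $\psi(a)$ as the projection on $V$ of the mean and variance of the Gaussian with natural parameter $a$. Then (H2) holds.

The loss is $-a_1y_t-a_2y_t^2$ plus the log-partition function. Its Hessian is the covariance matrix of $(y,y^2)$ under the forecast, which is uniformly positive definite on $\mathcal A$. Moreover $|g_t|\le C(1+y_t^2)$. So (H1) holds.

To verify (E), subtract the anchor from the two recursions. Denoting convolution in time by $*$, we get

$$\Delta^\mu=h*r^\mu,\qquad\Delta^s=h'*\Big(r^s+x^{\rm arch}*\big[\Delta^\mu(\Delta^\mu+2u^\mu-2\bar y)\big]\Big).\tag{12}$$

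Let $\tilde\Delta$ be given by (12) with $h$ and $h'$ truncated at $J$. All the sequences involved are bounded, so $|\tilde\Delta_t-\Delta_t|\le C/n$ for $t\le n$.

By Lemma 5, there are polynomials $P_t$ with no constant term, bounded degree and bounded predictable coefficients such that
$$|\varphi(v_t)-\varphi(u_t)-P_t(\Delta_t)|\le\varepsilon_0|\Delta_t|^2.$$
Replacing $\Delta_t$ by $\tilde\Delta_t$ inside $P_t$ adds at most $C$ to the total error up to time $n$. It remains to write $P_t(\tilde\Delta_t)$ as a mixture of controlled sequences.

An *atom* is a sequence $e_t\,r^c_{t-j}(x)$, where $c\in\{\mu,s\}$, $j\ge0$, and $e_t\in[-1,1]$ is known at step $t$ and independent of $x$. A scalar sequence is *simple* if it is a linear combination of a fixed list of at most $(d+J)^C$ atoms, with coefficients that depend only on $x$ and have $\ell^1$ norm at most $C$. Up to a change of $C$, simple sequences are closed under the following operations.

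- Sums, and multiplication by a bounded sequence known to the learner.
- Convolution with an $x$-dependent filter supported on $\{0,\dots,d+J\}$ and of bounded $\ell^1$ norm. Indeed, a delayed atom is an atom.
- Products. In a product of two atoms, expand the second equation error as $\sum_l\bar x_l(W_{t-j})_{c,l}$. The entries of $W$ are bounded and $\|\bar x\|_1\le H+1$.

By (12), both coordinates of $P_t(\tilde\Delta_t)$ are obtained from $r$ by a constant number of these operations. Hence $P_t(\tilde\Delta_t)$ is a convex combination of $N\le(d+J)^C$ sequences, each equal to $\pm C$ times an atom times a coordinate vector.

These sequences are $C$-controlled with $\mathbb H=\mathbb R$, and each $e_t$ is a product of a constant number of stored values. This gives (E) and the running time. Since $\log N\le Cd\log(en)$, Theorem 4 concludes. ∎

### 5.4 Online volatility forecasting with heavy tails

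Let the forecast $a$ be the logarithm of the squared scale of a Student law with $\nu$ degrees of freedom. Up to a constant, the logarithmic loss is
$$\ell_t(a)=\frac a2+\frac{\nu+1}2\log\Big(1+\frac{y_t^2}{\nu e^a}\Big).$$
Put $\chi(y,a)=(\nu+1)y^2/(\nu e^a+y^2)-1$. Following Creal et al. (2013) and Harvey (2013), consider the score-driven recursion
$$v_t(x)=k_1x_1v_{t-1}(x)+k_2x_2\,\chi(y_{t-1},v_{t-1}(x))+z_t^\top x',\qquad v_1(x)=z_1^\top x'.$$
Here $x=(x_1,x_2,x')$ ranges over the unit ball of $\mathbb R^d$. The covariates $z_t$ are predictable, with $|z_t|\le L$.

**Corollary 10.** Let $k_1,k_2>0$ satisfy $k_1^2+k_2^2(\nu+1)^2/16<1$. Assume that $\mathbb P(c^{-1}\le|y_t|\le c\mid\mathcal F_{t-1})\ge c^{-1}$ for some $c>1$. Then the conclusions of Theorem 6 hold, with constants depending only on $\nu,k_1,k_2,L,c$.

**Proof.** For $y\ne0$, the map $\chi(y,\cdot)$ is a shifted and rescaled logistic function, and it is constant for $y=0$. It and its first three derivatives are therefore bounded uniformly in $y$, with $|\partial_a\chi|\le(\nu+1)/4$.

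The trajectories stay in the interval $V=\mathcal A$ centered at 0 with radius $(k_2(\nu+1)+L)/(1-k_1)$. So (H4) holds with one lag, and (H2) holds with $\varphi=\mathrm{id}$. Finally, $\ell_t'=-\chi(y_t,\cdot)/2$ is bounded and $\ell_t''\ge0$. When $c^{-1}\le|y_t|\le c$, the second derivative is bounded away from zero on $V$. This gives (H1). ∎

## 6 Conclusion and future work

For the stable recursive models considered here, curvature of the risk in the forecast is enough to obtain the parametric stochastic regret in polynomial time. Convexity in the parameter, stationarity and correct specification are not needed.

The algorithm outputs forecasts rather than a parameter estimate. Outside the ARMA case, our constants are too large for direct practical use. The state must be bounded and recoverable from the forecast, so unclipped GARCH competitors and general hidden-state models are not covered. Relaxing these two restrictions, and determining how the regret of an efficient algorithm must depend on the stability margin, are left open.

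## A Proof of Lemma 3

Let $Y_{t,i}=\bar\zeta_t^\top b_t-\zeta_t^\top f_{t,i}-\lambda|f_{t,i}|^2$ and $U_T=N^{-1}\sum_i\exp(\eta\sum_{t\le T}Y_{t,i})$. Then $U_t/U_{t-1}=\sum_i\pi_{t,i}e^{\eta Y_{t,i}}$.

Put $q_t=\sum_i\pi_{t,i}|f_{t,i}|^2$, so that $|b_t|^2\le q_t$. We have
$$\sum_i\pi_{t,i}\mathbb E_{t-1}[Y_{t,i}]=-\lambda q_t,\qquad|Y_{t,i}|\le(2G+|\zeta_t|+\lambda B)(|b_t|+|f_{t,i}|).$$
For $\eta\le1/(4BG)$, admissibility therefore gives
$$\sum_i\pi_{t,i}\mathbb E_{t-1}\big[Y_{t,i}^2e^{\eta|Y_{t,i}|}\big]\le C_1q_t,\qquad C_1=C_1(\lambda,B,G).$$
Since $e^y\le1+y+y^2e^{|y|}$, it follows that $\mathbb E_{t-1}[U_t/U_{t-1}]\le1-\eta\lambda q_t+C_1\eta^2q_t$. If also $\eta\le\lambda/C_1$, then $U$ is a supermartingale, and Ville's inequality concludes. ∎

## B Proof of Lemma 5

With $v=u+\Delta$, Taylor's formula reads
$$\mathcal R_uf(\Delta)=\sum_{i,j\le m}\Delta_i\Delta_jf_{ij}(v),\qquad f_{ij}(v)=\int_0^1(1-s)\,\partial_{ij}f(u+s(v-u))\,ds.$$
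Each $f_{ij}$ is bounded by $L$ and is $L$-Lipschitz on $Q$.

Replace $f_{ij}$ by its Bernstein polynomial of degree $k'$ in each variable. This polynomial is $\mathbb E[f_{ij}(X_v)]$, where $X_v$ has independent rescaled binomial coordinates and mean $v$. The error is at most $L\,\mathbb E|X_v-v|\le L\,\mathrm{diam}(Q)/\sqrt{k'}$. Replacing the integral at each node by a Riemann sum with $k'$ terms adds an error $O(L/k')$.

Since $\sum_{i,j}|\Delta_i\Delta_j|\le m|\Delta|^2$, some $k'$ depending only on $Q$ and $\varepsilon$ gives the required accuracy. Expanding in powers of $\Delta$ yields coefficients that are bounded combinations of the values at the nodes. ∎

## C Proof of Proposition 8

Let $\varepsilon=T^{-1/4}$. Consider a finite set $\mathcal M$ of filters $\pi=(\pi_j)_{j\ge1}$ with $\|\pi\|_1\le1/2$ and $\log|\mathcal M|\le T^{1/3}$. Assume that any two of them first differ at a lag $j\le T/2$, and by at least $\varepsilon$. Under $\mathbb P_\pi$, let $y_t\in\{-1,1\}$ have conditional mean $m_t^\pi=\sum_{j<t}\pi_jy_{t-j}$. We claim that, for large $T$, every learner satisfies

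$$\max_{\pi\in\mathcal M}\mathbb E_\pi\sum_{t\le T}(a_t-m_t^\pi)^2\ge\tfrac38\log|\mathcal M|-1.\tag{13}$$

The sum on the left is the stochastic regret against the filter $\pi$.

Fix $\pi\ne\pi'$, first differing at lag $j$. The Hellinger affinity of the two conditional laws at time $t$ is at most $\exp(-(m_t^\pi-m_t^{\pi'})^2/8)$. The affinity of the joint laws is the expected product of the conditional affinities, under the process whose transitions are the normalized geometric means of the two conditional laws. Under this process, each sign has conditional probability at least $1/4$.

For $t>j$, the difference $m_t^\pi-m_t^{\pi'}$ depends only on $y_1,\dots,y_{t-j}$. Its modulus is at least $\varepsilon$ for one of the two values of $y_{t-j}$. Successive conditioning thus bounds the joint affinity by
$$\big(1-\tfrac14(1-e^{-\varepsilon^2/8})\big)^{T-j}\le e^{-\sqrt T/128}.$$
Maximum likelihood therefore identifies $\pi$ with error probability at most $|\mathcal M|e^{-\sqrt T/128}\le1/2$. For $\pi$ uniform on $\mathcal M$, Fano's inequality gives $I(\pi;y_1,\dots,y_T)\ge\frac12\log|\mathcal M|-\log2$.

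We may condition on the learner's randomization and clip $a_t$ to $[-1/2,1/2]$. The forecasts then define a law $\mathbb Q$ on $\{-1,1\}^T$ with conditional means $a_t$. Bounding each conditional divergence by the $\chi^2$ divergence gives
$$KL(\mathbb P_\pi,\mathbb Q)\le\tfrac43\,\mathbb E_\pi\sum_{t\le T}(a_t-m_t^\pi)^2.$$
The average of the left side over $\pi$ is at least the mutual information. This proves (13).

*Part 1.* Let $k=p\vee q\ge1$. Consider the coefficient vectors in $(\varepsilon\mathbb Z\cap[0,1/(3k)])^k$, whose number lies between $T^{k/8}$ and $T^k$.

If $k=p$, use them as AR coefficients. If $k=q$, use them as the coefficients of an MA polynomial $b(z)$, whose filter is $\pi(z)=b(z)/(1+b(z))$. Then $\|\pi\|_1\le1/2$, and $\pi-\pi'$ has the same first nonzero term as $b-b'$. In both cases (13) applies.

*Part 2.* For $0\le\beta\le1/2$, the filters $\pm z/(4(1-\beta z))$ are ARMA(1,1) predictors of the class, and their $\ell^1$ norm is at most $1/2$. Their convex hull contains 0 and the finite differences
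$$e_k(z)=2^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\frac{z}{4(1-iz/(2k))},\qquad k\ge1.$$
The first nonzero coefficient of $e_k$ is at lag $k+1$. It equals $k!/(4(4k)^k)$, which is at least $(4e)^{-k}/4$.

Let $k_0=\lfloor(\log T)/30\rfloor$. Take the filters $\sum_{k\le k_0}\vartheta_ke_k$, with each $\vartheta_k$ on a grid of $[0,1/k_0]$ of mesh $4(4e)^{k_0}\varepsilon$. They lie in the convex hull and have the required separation. For large $T$, each grid has between $T^{1/8}$ and $T$ points. So $\log|\mathcal M|\ge k_0(\log T)/8$, and (13) concludes. ∎

## References

- Anava, O., Hazan, E., Mannor, S. and Shamir, O. (2013). Online learning for time series prediction. *COLT*.
- Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.
- Creal, D., Koopman, S. J. and Lucas, A. (2013). Generalized autoregressive score models with applications. *Journal of Applied Econometrics* 28.
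- Cutkosky, A. (2019). Artificial constraints and hints for unbounded online learning. *COLT*.
- Cutkosky, A. and Orabona, F. (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Gupta, V., Koren, T. and Singer, Y. (2018). Shampoo: preconditioned stochastic tensor optimization. *ICML*.
- Harvey, A. (2013). *Dynamic Models for Volatility and Heavy Tails*. Cambridge University Press.
- Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- Király, F. and Oberhauser, H. (2019). Kernels for sequentially ordered data. *JMLR* 20.
- Lai, T. L. and Ying, Z. (1991). Recursive identification and adaptive prediction in linear stochastic systems. *SIAM Journal on Control and Optimization* 29.
- Lillo, F., Livieri, G. and Palmari, G. (2026). Online learning of scale parameters in score-driven filters. arXiv:2608.09218.
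- Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control* 22.
- Pai, C.-F. and Zheng, Y. (2026). Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364.
- Qian, J. and Zheng, Y. (2025). Model-free online learning for the Kalman filter: forgetting factor and logarithmic regret. arXiv:2505.08982.
- Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
- Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2010). Learning kernel-based halfspaces with the zero-one loss. *COLT*.
- Tsiamis, A. and Pappas, G. (2020). Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141.
- Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69.
- Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning* 106.
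- Wintenberger, O. (2021). Stochastic online convex optimization. Application to probabilistic time series forecasting. arXiv:2102.00729.
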